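\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\XX{\mathcal{X}}
\def\EE{\mathcal{E}}
\def\PP{\mathcal{P}}
\def\MM{\mathcal{M}}
\def\WW{\mathcal{W}}
\def\HH{\mathcal{H}}
\def\rr{\mathtt{r}}
\def\eps{\varepsilon}
\def\Lip{\operatorname{Lip}}
\def\KR{\mathrm{KR}}
\def\muhat{\widehat{\mu}}
\def\hhat{\widehat{h}}

\begin{document}

\title[Penalized Wasserstein barycenters in infinite dimension]{Gaussian approximation for penalized Wasserstein barycenters in infinite dimension}
\author{Claude}
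\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the barycenter of $n$ random measures for the $W_1$ distance with a Dirichlet penalty on the dual potential. The hypotheses of the known Gaussian approximation for this model can hold only if it has finitely many Fourier parameters. We treat the barycenter over all probability measures on a convex body or a torus of any dimension, with no entropy condition. We assume that near each point the Lipschitz constraint is inactive with positive probability. For coefficients corresponding to directions in which the data distribution is differentiable, we obtain Gaussian approximation in $W_2$ at the optimal rate $n^{-1/2}$, and over all convex sets at the rate $n^{-1/2}\log^2 n$. If such directions are dense, the whole barycenter satisfies a central limit theorem in the Kantorovich--Rubinstein norm.
\end{abstract}

\maketitle

\section{Introduction}

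The distance $W_1(\mu,\nu)$ is the largest value of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$. \citet{Buzun} penalizes the potential $f$ by its Dirichlet energy with a weight $G$:
\[
\widetilde W_1(\mu,\nu)=\max_{|\nabla f|\le1}\Big\{\int f\,d(\mu-\nu)-\eps\int|\nabla f|^2G\,dy\Big\}.
\]
Independent, identically distributed random measures $\mu_1,\dots,\mu_n$ then have the empirical and reference barycenters
\[
\muhat\in\operatorname*{argmin}_{\mu}\sum_{i=1}^n\widetilde W_1(\mu,\mu_i),
\qquad
\mu^*\in\operatorname*{argmin}_{\mu}\E\widetilde W_1(\mu,\mu_1).
\]
On $[0,1]$ with $G=1$, for example, $\widetilde W_1$ is the integral of a Huber loss applied to the difference of the distribution functions, and the barycenter is a pointwise Huber estimator. In higher dimension no such formula is available. Each potential solves a variational inequality with a gradient constraint, and the empirical objective need not be strictly convex.

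Most limit theory for barycenters concerns $W_2$. Central limit theorems were obtained in special cases by \citet{AC}, for the Bures--Wasserstein model by \citet{KSS}, and for an entropy penalty on the barycenter by \citet{CEK}. Parametric rates under extendibility of geodesics are due to \citet{LPRS}. For costs of linear growth, \citet{CCE} study the robustness and structure of $W_1$ medians, and \citet{BTZ} the robustness of quadratically regularized medians. \citet{CG} put a Huber loss in the ground cost, and find the pointwise limit law in dimension one. General Berry--Esseen bounds for M-estimators, such as those of \citet{SZ}, require a finite-dimensional parameter. None of these results covers $\muhat$.

The closest work is \citet[Theorems 2.1 and 2.2]{Buzun}. It approximates the Fourier coefficients of $\muhat$ by a sum of independent vectors, and the first $p$ of them by a Gaussian vector. The stated rates are $n^{-1/2}\log n$ in $W_1$ and $n^{-1/2}\log^2n$ over centered balls. The bounds contain entropy integrals over the whole parameter space, and the proof ignores the constraint $\muhat\ge0$. Moreover, its two hypotheses together force the parameter space to be finite-dimensional (Proposition \ref{compare}), so they apply only to truncations of the model.

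We prove such an approximation for the barycenter itself. Our basic assumption is that near each point the constraint $|\nabla f|\le1$ is slack with some positive probability. It gives $\E W_1^2(\muhat,\mu^*)=O(1/n)$ in every dimension. Let $T$ be the vector of coefficients of $\sqrt n(\muhat-\mu^*)$ associated with $p$ directions in which the data distribution is differentiable. For independent vectors $\xi_i$ and a Gaussian vector $Z$ we show
\[
\E\Big|T-\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big|^2=O\Big(\frac1n\Big),
\qquad
W_2(T,Z)=O\Big(\frac1{\sqrt n}\Big),
\]
\[
\sup_{\mathcal C\text{ convex}}|\P(T\in\mathcal C)-\P(Z\in\mathcal C)|=O\Big(\frac{\log^2n}{\sqrt n}\Big).
\]
No smoothness is needed in the remaining directions, and the measures $\mu_i$ need not have densities. If the directions of differentiability are dense, then $\sqrt n(\muhat-\mu^*)$ has a Gaussian limit in the Kantorovich--Rubinstein norm.

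\textit{Statistical application.} The last bound controls the coverage error of Gaussian confidence regions of any convex shape. The functional limit gives the asymptotic law of $\sqrt n\,W_1(\muhat,\mu^*)$, and hence $W_1$ confidence balls with radius of order $n^{-1/2}$.

Section \ref{main} states the theorems. Section \ref{slt} proves a concentration inequality for stable statistics, which takes the place of entropy bounds. Section \ref{bc} checks its assumptions for barycenters and proves the theorems. The facts from convex analysis and the bounds for independent sums used there are in Sections \ref{supf} and \ref{gar}.

\section{The main result}\label{main}

Let $\XX$ be a compact convex subset of $\R^d$ with nonempty interior, or the torus $\R^d/\mathbb Z^d$, and let $\rr$ be its diameter. Fix $\eps>0$ and a probability density $G$ on $\XX$ that is bounded above and away from zero. The letter $C$ denotes absolute constants, and $|\cdot|$ is the Euclidean or $\ell^2$ norm.

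Functions on $\XX$ are taken modulo constants. When a representative is needed we choose $\int fG=0$. Let $H$ be the Sobolev space with scalar product $(f,g)=\int\nabla f\cdot\nabla g\,G$ and norm $\|f\|\le\Lip f$. Its dual is $(H^*,\|\cdot\|_*)$. Write $\EE=\{f:\Lip f\le1\}$. On the space $\MM$ of finite signed measures of zero mass put
\[
\langle f,\sigma\rangle=\int f\,d\sigma,\qquad
\|\sigma\|_{\KR}=\max_{f\in\EE}\langle f,\sigma\rangle\le\|\sigma\|_*\le\infty .
\]

\begin{definition}[loss and potential]
For $\sigma\in\MM$ let
\[
l(\sigma)=\max_{f\in\EE}\{\langle f,\sigma\rangle-\eps\|f\|^2\},
\]
and let $f[\sigma]$ be the unique maximizer. Thus $\widetilde W_1(\mu,\nu)=l(\mu-\nu)$.
\end{definition}

Let $\PP$ be the compact space of probability measures on $\XX$ with the metric $W_1$, and let $Q$ be the law of $\mu_1$. Both barycenters minimize over $\PP$, and $\muhat$ is any Borel selection of minimizers on $\PP^n$. Put $f_i=f[\mu^*-\mu_i]$.

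\medskip
\noindent\textbf{Assumption S (slack).} Every point of $\XX$ has a relatively open neighborhood $U$ such that $\P(\operatorname{ess\,sup}_U|\nabla f_1|<1)>0$.
\medskip

This is a probabilistic analogue of the safe load condition in plasticity \citep{Temam}. On $[0,1]$ with $G=1$ and continuous distribution functions, it says that $\P(|F_1(y)-F^*(y)|<2\eps)>0$ for all $y$. On the torus with $G=1$, it holds if with positive probability $\mu_1-\mu^*$ has a density bounded by $c_d\eps$, because the gradient of the Green function is integrable.

By compactness, Assumption S provides an open cover $U_1,\dots,U_m$ and numbers $\alpha,\delta\in(0,1]$ such that the sets
\[
E_a=\{\nu\in\PP:\ |\nabla f[\mu^*-\nu]|\le1-\delta\ \text{ a.e. on }U_a\}
\]
have $Q(E_a)\ge\alpha$. Take a subordinate Lipschitz partition of unity $(\chi_a)$. By Poincar\'e's inequality there is $L\ge1$ such that
\[
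\sum_a\Lip(\chi_ag)\le L\Lip g,\qquad\sum_a\|\chi_ag\|\le L\|g\|\qquad\text{whenever }\int gG=0 .
\]
If $m=1$ we take $L=1$. Set
\[
\gamma=\frac{\alpha\delta}{4L^2},\qquad\omega=\frac{\rr+\eps}{\gamma^3}.
\]
For the finite-sample bounds we require, with a large absolute constant $C_0$,
\begin{equation}\label{nlarge}
\gamma^2n\ge C_0\Big\{\log m+d\log\Big(2+\frac{d\,\rr\,n}{\gamma\eps}\Big)\Big\}.
\end{equation}

\begin{definition}[regular direction]
For $w\in\MM$ let $Q_w$ be the law of $\mu_1-w$. We call $w$ regular if it has a bounded density with respect to $\mu^*$, and there is $s_w\in L^1(Q)$ such that $(Q_{tw}-Q)/t\to s_wQ$ in total variation as $t\to0$. The set of regular directions is $\WW$. For $w\in\WW$ put
\[
\varkappa(w)=\E|s_w(\mu_1)|+\Big\|\frac{dw}{d\mu^*}\Big\|_\infty,\qquad Aw=\E[s_w(\mu_1)f_1].
\]
\end{definition}

The condition on $Q$ is Fomin differentiability \citep{Bog}. If the Fourier coefficients of $\mu_1$ have a density $q$, then $\E|s_w|=\int|\partial_wq|$. By Lemma \ref{hess}, $A$ is the Hessian of $\E\widetilde W_1(\cdot,\mu_1)$ at $\mu^*$. So $nA$ is the Fisher matrix $D^2$ of \citet{Buzun}.

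Given $w_1,\dots,w_p\in\WW$, where $p\le\infty$, define
\[
T=\sqrt n\,\big(\langle Aw_k,\muhat-\mu^*\rangle\big)_{k},\qquad
\xi_i=-\big(\langle f_i,w_k\rangle\big)_{k},\qquad
\varkappa^2=\sum_k\varkappa(w_k)^2 .
\]

\begin{theorem}\label{expansion}
Suppose Assumption S and \eqref{nlarge} hold. Then $\mu^*$ is unique and $\E W_1^2(\muhat,\mu^*)\le C\omega^2/n$. If $\varkappa<\infty$, then $\E\xi_i=0$, and the remainder $\diamondsuit=|T-n^{-1/2}\sum_i\xi_i|$ satisfies, for all $t\ge0$,
\[
\E\diamondsuit^2\le\frac{C\omega^2\varkappa^2}{n},\qquad
\P\Big(\diamondsuit>\frac{C\omega\varkappa\,(t+\log n)^2}{\sqrt n}\Big)\le e^{-t}.
\]
\end{theorem}

\begin{theorem}\label{gauss}
In addition let $p<\infty$, let the $w_k$ be linearly independent, and let $|\xi_1|\le\beta$ almost surely. Then $\Sigma=\operatorname{Var}\xi_1$ has extreme eigenvalues $0<\lambda_-\le\lambda_+$, and for $Z\sim\mathcal N(0,\Sigma)$
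\[
W_2(T,Z)\le\frac C{\sqrt n}\Big(\omega\varkappa+\beta\sqrt{p\,\min\{\log n,\lambda_+/\lambda_-\}}\Big),
\]
\[
\sup_{\mathcal C\text{ convex}}|\P(T\in\mathcal C)-\P(Z\in\mathcal C)|\le\frac{Cp^{1/4}(\omega\varkappa\log^2n+p\beta)}{\sqrt{n\lambda_-}} .
\]
\end{theorem}

If the $w_k$ are orthonormal in $H^*$, one can take $\beta=1$. The next theorem describes the entire barycenter.

\begin{theorem}\label{clt}
Suppose Assumption S holds and $\WW$ is dense in $H^*$. Then $A$ extends to an isomorphism $H^*\to H$, $\E f_1=0$, and
\[
\Big\|\sqrt n(\muhat-\mu^*)+\frac1{\sqrt n}\sum_{i=1}^nA^{-1}f_i\Big\|_{\KR}\to0\quad\text{in probability}.
\]
Hence $\sqrt n(\muhat-\mu^*)$ converges in law, in the completion of $(\MM,\|\cdot\|_{\KR})$, to the centered Gaussian element $\mathbf Z$ with the covariance of $A^{-1}f_1$. In particular $\sqrt n\,W_1(\muhat,\mu^*)$ converges in law to $\|\mathbf Z\|_{\KR}$.
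\end{theorem}

We now compare the assumptions. Those of \citet[Theorem 2.1]{Buzun} are
\begin{equation}\label{old}
\lambda_{\min}(D\,K{\circ}G\,D)\ge C_Dn,\qquad\int|D^{-1}\nabla q(\theta)|\,d\theta=\frac{C_q}{\sqrt n},
\end{equation}
where $K{\circ}G$ is the matrix of $(\cdot,\cdot)$ in the Fourier basis. The first means $\langle Aw,w\rangle\ge C_D\|w\|_*^2$. Assumption S implies it with $C_D=\gamma/(4\eps)$, by Lemma \ref{hess}. Part (b) below is a converse at almost every point.

\begin{proposition}\label{compare}
(a) A model satisfying \eqref{old} has at most $C_q/\sqrt{C_D}$ Fourier parameters.

(b) Suppose $\WW\cap H^*$ is dense in $H^*$ and $\langle Aw,w\rangle\ge C_D\|w\|_*^2$ on this set. Then $\P(|\nabla f_1(y)|<1)\ge2\eps C_D$ for almost every $y\in\XX$.
\end{proposition}

Our hypotheses do hold in infinite-dimensional models, for all $d$ and $\eps$.

\begin{example}\label{ex}
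Take the torus and $G=1$. Let $k$ run over one element of each pair $\pm k$ in $\mathbb Z^d\setminus\{0\}$. Let $\zeta_k$ be i.i.d.\ complex variables whose density is smooth, rotation invariant, supported in the unit disc and positive at $0$. For $r_k>0$ with $\sum r_k\le1$, let $\nu$ have the density $1+\sum_kr_k\operatorname{Re}(\zeta_ke^{2\pi ik\cdot y})$. Put
\[
\mu_1=(1-\vartheta)\nu+\vartheta\nu'.
\]
Here $\nu'$ is any random probability measure with a translation invariant law, such as a randomly shifted point cloud. The weight $\vartheta\in[0,1/2]$ has $\P(\vartheta=0)>0$, and $\nu,\nu',\vartheta$ are independent.

The function $\E f[dy-\mu_1]$ is translation invariant, hence zero, so $\mu^*=dy$ is a barycenter. With positive probability $\vartheta=0$ and $\sum r_k|\zeta_k|<\eps$. The solution of $-2\eps\Delta f=\mu^*-\mu_1$ then has $|\nabla f|<1/2$ and therefore equals $f_1$. So Assumption S holds with $m=1$.

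A shift along $w=\operatorname{Re}(ce^{2\pi ik\cdot y})\,dy$ amounts to a shift of $\zeta_k$. Thus $w$ is regular with $\varkappa(w)=O(|c|/r_k)$, and Theorem \ref{clt} applies. Since $A$ commutes with translations, $Aw=\operatorname{Re}(a_kce^{2\pi ik\cdot y})$, and Lemma \ref{hess} gives $|a_k|\ge\gamma/(16\pi^2\eps|k|^2)$. So the sine and cosine of frequency $k$ have the form $Aw$ with $\varkappa(w)=O(|k|^2/r_k)$, and Theorem \ref{gauss} covers any $p$ Fourier coefficients of $\muhat$. If $r_k\asymp|k|^{-a}$ with $a>d$, then Theorem \ref{expansion} with $p=\infty$ expands all of $\muhat-\mu^*$, with remainder $O(1/n)$, in the Sobolev space of order $-s$ for any $s>a+2+d/2$.
\end{example}

\begin{remark}
The rate $n^{-1/2}$ cannot be improved. On the torus with $G=1$ take $\mu_1=(1+\zeta\cos2\pi y_1)\,dy$, where $\zeta$ is centered, has a smooth density with small support, and $\E\zeta^3\ne0$. No gradient constraint is active at the arithmetic mean of the $\mu_i$, and this mean is the barycenter. For $w=\cos(2\pi y_1)\,dy$, the statistic $T$ is a normalized sum with nonzero skewness. By the Edgeworth expansion, both distances in Theorem \ref{gauss} are at least of order $n^{-1/2}$.
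\end{remark}

\begin{remark}
When the $Aw_k$ are suitable combinations of the first $p$ basis functions, $T$ is the statistic $\breve D(\widehat\theta_p-\theta_p^*)$ of \citet{Buzun}. The second condition in \eqref{old} is then needed only along $w_1,\dots,w_p$. For Lipschitz test functions outside $A\WW$, Theorem \ref{clt} gives asymptotic normality without a rate. We have not optimized the powers of $\gamma$, or the power of $p$ for convex sets. The constant $\gamma$ depends on $\eps$, and we make no claim for $\eps=0$ or for unbounded $\XX$.
\end{remark}

\section{Statistical learning theory}\label{slt}

We measure how a statistic changes when one observation is replaced, an approach that goes back to \citet{BE}. \citet{CSA} use it in place of Donsker conditions, and our second moment bound is a computation of the same kind. The tail bound needs a further argument, because we control only the Euclidean norm of the change of all summands together.

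\subsection{General approach}

Let $n\ge3$, and equip $\PP^n$ with the measure $Q^{\otimes n}$ and the Hamming distance. Write $x\sim x'$ if the samples differ in at most one coordinate. Let $\E_i$ integrate out coordinate $i$, and put $\partial_i=I-\E_i$. The $\partial_i$ are commuting orthogonal projections in $L^2$.

Fix a compact set $\mathcal G\subset\PP^n$ of probability at least $1/2$. Let $N(x)$ be the Hamming distance from $x$ to $\mathcal G$, and let $\Lambda=1+N^2/n$. The bounded differences inequality \citep[Theorem 6.2]{BLM}, applied to both tails, gives $\E N\le\sqrt n$ and
\begin{equation}\label{Ntail}
\P(N>\sqrt n+u)\le e^{-2u^2/n}.
\end{equation}
In particular $\E\Lambda^2\le C$. Also $\Lambda(x')\le3\Lambda(x)$ for $x\sim x'$. Consider Borel maps $R:\PP^n\to\R$ and $Y:\PP^n\to\R^n$ which satisfy, for all $x\sim x'$:

\medskip
\noindent\textbf{Assumption 1:} $|R(x)-R(x')|\le\Lambda(x)$.

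\noindent\textbf{Assumption 2:} $|Y(x)|^2\le\Lambda(x)$ and $|Y(x)-Y(x')|^2\le\Lambda(x)/n$.

\noindent\textbf{Assumption 3:} $|R(x)+\sum_j\partial_jY_j(x)|\le\Lambda(x)$.

\begin{theorem}\label{stable}
Under Assumptions 1--3, $\E R^2\le C$ and $\P(|R|>C(t+\log n)^2)\le e^{-t}$ for all $t\ge0$.
\end{theorem}

\subsection{Change of measure}

Call a positive function on a product space \emph{moderate} if its mean is one and changing one coordinate multiplies it by at most $e$. The first lemma is an entropy form of the level-two inequality of \citet{Tal}. Inequalities of every level for biased measures are proved by \citet{KLM}.

\begin{lemma}\label{level}
Let $b_1,\dots,b_n$ be independent Bernoulli variables with mean $r\in(0,1)$, and let $z_i=(b_i-r)/\sqrt{r(1-r)}$. Let $\rho(b)$ be moderate and $K=\E\rho\log\rho$. Then
\[
\sum_i(\E\rho z_i)^2\le2eK,\qquad
M:=\Big(\sum_{j<i}(\E\rho z_iz_j)^2\Big)^{1/2}\le C\big(K+\min\{1,nr\}\big).
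\]
\end{lemma}

\begin{proof}
Write $\E_\rho$ for the expectation with weight $\rho$. Under it, the conditional law of $b_i$ given $b_1,\dots,b_{i-1}$ has a density at most $e$ with respect to the original law. Let $\beta_i=\E_\rho[z_i\mid b_1,\dots,b_{i-1}]$. By Cauchy--Schwarz, $\beta_i^2$ is at most the variance of this density. Since $(u-1)^2\le2e(u\log u-u+1)$ on $(0,e]$, the chain rule for entropy gives $\sum_i\E_\rho\beta_i^2\le2eK$. This proves the first claim.

Let $\mathbf m$ be the strictly lower triangular matrix with entries $m_{ij}=\E_\rho z_iz_j$, and let $v=\mathbf mz$. As $v_i$ depends only on $b_1,\dots,b_{i-1}$, we have $M^2=\sum_i\E_\rho\beta_iv_i$. The matrix $\mathbf m^T\mathbf m$ has trace $M^2$ and Hilbert--Schmidt norm at most $M^2$. Together with $\E_\rho z_j^2\le e$, this gives $\E_\rho|v|^2\le eM^2+\sqrt2M^3$. Hence
\[
M^4\le2eK(eM^2+\sqrt2M^3),
\]
so $M\le C(1+K)$. Finally $|m_{ij}|\le e^2\,\E|z_i|\,\E|z_j|\le4e^2r$, so $M\le Cnr$.
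\end{proof}

\begin{lemma}\label{tilt}
Let $\Phi$ be moderate on $\PP^n$. Let $Y$ be bounded, with $\sum_{i,j}(\partial_iY_j)^2\le\mathbf v^2$ everywhere. Then
\[
\Big|\E\Big[\Phi\sum_j\partial_jY_j\Big]\Big|\le C\mathbf v\,(\E\Phi\log\Phi+\log n).
\]
\end{lemma}

\begin{proof}
Put $u_s=\exp(-s\sum_i\partial_i)\Phi=\prod_i(I-r\partial_i)\Phi$, where $r=1-e^{-s}$. Each $u_s$ is moderate, and $u_s\to1$ as $s\to\infty$. The function $\HH(s)=\E u_s\log u_s$ is nonnegative and nonincreasing. Differentiating $\E[u_{2s}\sum_j\partial_jY_j]$ in $s$ gives
\begin{equation}\label{semi}
\E\Big[\Phi\sum_j\partial_jY_j\Big]=2\int_0^\infty\sum_{i,j}\E[\partial_iY_j\cdot\partial_i\partial_ju_{2s}]\,ds .
\end{equation}
We express the derivatives through biased Bernoulli variables, following the idea of \citet{IHV}. For fixed $s$ and $x$, the function
\[
\rho_x(b)=\frac{\big(\prod_i(I-b_i\partial_i)u_s\big)(x)}{u_{2s}(x)}
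\]
is moderate for the Bernoulli law with mean $r$. Let $K_s(x)$ be its entropy. The numerator is a conditional expectation of $u_s$, so Jensen's inequality gives
\[
\E[u_{2s}K_s]\le\HH(s)-\HH(2s).
\]
Let $c_s=(1-r)/r=1/(e^s-1)$. The identities $\E_b[z_i(I-b_i\partial_i)]=-\sqrt{r(1-r)}\,\partial_i$ and $\partial_i(I-r\partial_i)=(1-r)\partial_i$ show that
\[
\partial_i^2u_{2s}=-\sqrt{c_s}\,u_{2s}\,\E_b[\rho_xz_i],\qquad
\partial_i\partial_ju_{2s}=c_s\,u_{2s}\,\E_b[\rho_xz_iz_j]\quad(i\ne j).
\]
By Lemma \ref{level} and Cauchy--Schwarz, the absolute value of \eqref{semi} is at most
\[
C\mathbf v\int_0^\infty\Big\{\sqrt{c_s\HH(0)}+c_s\big(\HH(s)-\HH(2s)\big)+c_s\min\{1,ns\}\Big\}\,ds .
\]
The three integrals are bounded by $C\sqrt{\HH(0)}$, $\HH(0)\log2$ and $C\log n$. For the second one use $c_s\le1/s$ and Frullani's integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Assumption 2 and Jensen's inequality give $\sum_{i,j}(\partial_iY_j)^2\le\Lambda$. Therefore
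\[
\E\Big(\sum_j\partial_jY_j\Big)^2=\sum_{i,j}\E[\partial_i\partial_jY_i\cdot\partial_i\partial_jY_j]\le\sum_{i,j}\E(\partial_i\partial_jY_j)^2\le\E\Lambda ,
\]
and Assumption 3 yields $\E R^2\le C$.

Let $\tau=t+\log n$ and $k=4\sqrt{n\tau}$. By \eqref{Ntail}, $\P(N>k)\le e^{-18\tau}$. Put $\widetilde Y=\min\{1,(3-N/k)_+\}\,Y$. If $x\sim x'$ and the cutoff is nonzero at one of these points, then $\Lambda\le C\tau$ at both. The cutoff changes by at most $1/k$ between them. So $|\widetilde Y(x)-\widetilde Y(x')|^2\le C\tau/n$ for all $x\sim x'$, and Lemma \ref{tilt} applies to $\widetilde Y$ with $\mathbf v=C\sqrt\tau$. On $\{N\le k\}$ we have $\partial_j\widetilde Y_j=\partial_jY_j$, so $|R+\sum_j\partial_j\widetilde Y_j|\le17\tau$ there. Elsewhere this quantity is at most $Cn^2$, because $\Lambda\le n+1$.

Suppose $\P(R\ge u,\ N\le k)>e^{-2\tau}$. Choose a compact subset of this event that also has probability above $e^{-2\tau}$, and let $J$ be the Hamming distance to it. The function $\Phi=e^{-J}/\E e^{-J}$ is moderate, and $\Phi\le e^{2\tau-J}$. Hence
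\[
\E\Phi\log\Phi\le2\tau,\qquad\E[\Phi\,\mathbf 1_{N>k}]\le e^{-16\tau},\qquad\E[\Phi J^2]\le32\tau^2 ,
\]
where the last bound follows by splitting at $J=4\tau$. The preceding paragraph then gives $\E[\Phi R]\le C\tau^{3/2}$.

Along a shortest path from the compact subset to $x$ we have $\Lambda\le33\tau+2J(x)$, since $J\le n$. By Assumption 1, $R\ge u-J(33\tau+2J)$, so $\E[\Phi R]\ge u-C\tau^2$. We conclude that $u\le C\tau^2$. The same holds for $-R$. With a larger $C$,
\[
\P(|R|>C\tau^2)\le2e^{-2\tau}+e^{-18\tau}\le e^{-t}.\qedhere
\]
\end{proof}

\subsection{Independent Lipschitz functions}

Extend $u\in\EE$ to a $1$-Lipschitz function on $\R^d$, periodically or by the formula $\min_{y\in\XX}\{u(y)+|\cdot-y|\}$. Let $S_\eta u$ be the convolution of this extension with $\mathcal N(0,\eta^2I/d)$. Then $|S_\eta u-u|\le\eta$ and $|\nabla S_\eta u|\le1$, and $\nabla S_\eta u$ is $(\sqrt d/\eta)$-Lipschitz.

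\begin{lemma}\label{smooth}
Let $u_i$ be i.i.d.\ in $\EE$, and let $g=\frac1n\sum_i(S_\eta u_i-\E S_\eta u_1)$. Then $\|\frac1n\sum_iu_i-\E u_1-g\|_\infty\le2\eta$ and $\E\|g\|^2\le1/n$. For $s\ge3/\sqrt n$,
\[
\P(\Lip g>s)\le\Big(1+\frac{12\sqrt d\,\rr}{s\eta}\Big)^de^{-ns^2/18}.
\]
\end{lemma}

\begin{proof}
The first claim is immediate. At each point $y$, the vector $\nabla g(y)$ is a centered average of independent vectors in the unit ball. So $\E|\nabla g(y)|^2\le1/n$, and bounded differences give $\P(|\nabla g(y)|>2s/3)\le e^{-ns^2/18}$. Take a union bound over a net of mesh $s\eta/(6\sqrt d)$. Within this distance $\nabla g$ changes by at most $s/3$.
\end{proof}

\section{Barycenters model}\label{bc}

Assumption S and \eqref{nlarge} are in force. For $\nu\in\PP$ and $h\in\MM$ write
\[
f_\nu(h)=f[\mu^*+h-\nu],\qquad
B_\nu(h)=l(\mu^*+h-\nu)-l(\mu^*-\nu)-\langle f_\nu(0),h\rangle .
\]
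The index $i$ stands for $\nu=\mu_i$, so that $f_i=f_i(0)$. Put
\[
\hhat=\muhat-\mu^*,\qquad F(h)=\sum_il(\mu^*+h-\mu_i),\qquad\bar f(h)=\frac1n\sum_if_i(h).
\]
By Lemma \ref{convex}(iv), the first-order conditions for the two barycenters are
\begin{equation}\label{foc}
\langle\E f_1,\mu-\mu^*\rangle\ge0,\qquad\langle\bar f(\hhat),\mu-\muhat\rangle\ge0\qquad(\mu\in\PP).
\end{equation}
With Lemma \ref{convex}(i), the second one gives
\begin{equation}\label{gap}
\eps\sum_i\|f_i(h)-f_i(\hhat)\|^2\le F(h)-F(\hhat)\qquad(\mu^*+h\in\PP).
\end{equation}
We establish three properties of the model. The first replaces strong convexity: the potentials determine the measure up to an error of second order.

\medskip
\noindent\textbf{Property 1 (curvature).} \emph{Let $Q'$ be a probability measure on $\PP$ with $Q'(E_a)\ge\alpha/2$ for all $a$. Then for all $h,h'\in\MM$,}
\begin{gather}
\int B_\nu(h)\,dQ'\ge\gamma\,l(h),\label{curv1}\\
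\|h-h'\|_{\KR}\le\eps\Big(\frac2\gamma\int\|f_\nu(h)-f_\nu(h')\|^2dQ'\Big)^{1/2}+\frac{l(h)+l(h')}{2\gamma}.\label{curv2}
\end{gather}

\begin{proof}
Let $g\in\EE$ and $g_a=\chi_ag$. For $\nu\in E_a$ and nonconstant $g_a$, both functions $f_\nu(0)\pm\delta g_a/\Lip g_a$ lie in $\EE$. By Lemma \ref{convex}(ii),
\begin{equation}\label{read}
\big|\langle g_a,h\rangle-2\eps\big(g_a,f_\nu(h)-f_\nu(0)\big)\big|\le\delta^{-1}B_\nu(h)\Lip g_a .
\end{equation}
Average over $Q'(\cdot\mid E_a)$, sum over $a$, and use $\eps\|f_\nu(h)-f_\nu(0)\|^2\le B_\nu(h)$. With $\bar B=\int B_\nu(h)\,dQ'$ we obtain
\[
\langle g,h\rangle\le2L\|g\|\sqrt{\frac{2\eps\bar B}{\alpha}}+\frac{2L\bar B}{\alpha\delta}\le\eps\|g\|^2+\frac{\bar B}{\gamma}.
\]
Maximizing over $g$ proves \eqref{curv1}. Now subtract the relations \eqref{read} for $h$ and $h'$, use $B_\nu\le2l$, and average in the same way:
\[
\langle g,h-h'\rangle\le2\eps L\Big(\frac2\alpha\int\|f_\nu(h)-f_\nu(h')\|^2dQ'\Big)^{1/2}+\frac{2L}\delta\big(l(h)+l(h')\big).
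\]
This implies \eqref{curv2}.
\end{proof}

\noindent\textbf{Property 2 (localization).} \emph{The set $\mathcal G$ of Section \ref{slt} can be chosen so that Property 1 applies to the empirical law of every sample with $N\le\gamma n/8$, and every sample satisfies}
\begin{equation}\label{local}
\max\big\{l(\hhat),\,-\langle\bar f(0),\hhat\rangle\big\}\le64\gamma\omega\Lambda/n .
\end{equation}

\begin{proof}
Take $g$ from Lemma \ref{smooth} with $u_i=f_i$ and $\eta=\eps/n$. Consider three events: each $E_a$ contains at least $3\alpha n/4$ observations; $\|g\|^2\le8/n$; and $\Lip g\le\gamma/4$. By Hoeffding's inequality, Lemma \ref{smooth} and \eqref{nlarge}, each fails with probability at most $1/8$. Let $\mathcal G$ be a compact subset of their intersection with probability at least $1/2$.

If $N>\gamma n/8$, then
\begin{equation}\label{trivial}
\rr\le64\gamma\omega\Lambda/n ,
\end{equation}
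and \eqref{local} holds because its left side is at most $\rr$.

Let $N\le\gamma n/8$. Each $E_a$ then contains at least $\alpha n/2$ observations. Replacing one observation changes $g$ by a $(2/n)$-Lipschitz function, so $\Lip g\le\gamma/2$ and $\|g\|^2\le12\Lambda/n$. Put $v=-\langle\bar f(0),\hhat\rangle$. From $F(\hhat)\le F(0)$ and \eqref{curv1} we get $\gamma l(\hhat)\le v$. The measure $\hhat$ has total variation at most $2$, and $-2g/\gamma\in\EE$. Together with \eqref{foc}, this gives
\[
v\le-\langle g,\hhat\rangle+\frac{4\eps}n\le\frac\gamma2\,l(\hhat)+\frac{2\eps}\gamma\|g\|^2+\frac{4\eps}n\le\frac v2+\frac{28\eps\Lambda}{\gamma n}.
\]
Thus $\gamma l(\hhat)\le v\le56\eps\Lambda/(\gamma n)$.
\end{proof}

\noindent\textbf{Property 3 (stability).} \emph{Let $x\sim x'$. Let $\hhat'$ correspond to $x'$, and let all other notation refer to $x$. Then}
\begin{equation}\label{stab}
\eps\sum_j\|f_j(\hhat')-f_j(\hhat)\|^2\le F(\hhat')-F(\hhat)\le2\|\hhat-\hhat'\|_{\KR}\le C\omega\Lambda/n .
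\end{equation}

\begin{proof}
The first inequality is \eqref{gap}. The second holds because $\hhat'$ minimizes an objective that differs from $F$ by a $2$-Lipschitz function. Let $u=\|\hhat-\hhat'\|_{\KR}$. If $N>\gamma n/8$, use $u\le\rr$ and \eqref{trivial}. Otherwise \eqref{curv2} and the first two inequalities give
\[
u\le\sqrt{\frac{4\eps u}{\gamma n}}+\frac{l(\hhat)+l(\hhat')}{2\gamma},
\qquad\text{hence}\qquad
u\le\frac{4\eps}{\gamma n}+\frac{l(\hhat)+l(\hhat')}{\gamma}.
\]
Apply \eqref{local} to both samples.
\end{proof}

We also need the following facts about $A$.

\begin{lemma}\label{hess}
The set $\WW$ is a linear space and $A$ is linear. For $w\in\WW$:
\begin{enumerate}
\item[(a)] $t^{-1}\E[f_1(tw)-f_1]\to Aw$ in the Lipschitz seminorm, and $\Lip Aw\le\varkappa(w)$;
\item[(b)] $\E\langle f_1,w\rangle=0$;
\item[(c)] $\langle Aw,w\rangle\ge\frac\gamma{4\eps}\|w\|_*^2$, $\ \|w\|_*\le\frac{4\eps}\gamma\varkappa(w)$, and $\ \|Aw\|\le\frac1{2\eps}\|w\|_*$.
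\end{enumerate}
Only (c) uses Assumption S.
\end{lemma}

\begin{proof}
Write $Q_{t(w+w')}-Q=(Q_{tw}-Q)_{tw'}+(Q_{tw'}-Q)$, where subscripts denote shifts. The measure $s_wQ$ is a limit of linear combinations of shifts of $Q$, so its shifts along $w'$ are continuous in total variation. Hence $s_{w+w'}=s_w+s_{w'}$. Homogeneity is clear.

Part (a) follows from $\E f_1(tw)=\int f[\mu^*-\nu]\,Q_{tw}(d\nu)$, since the integrand is $1$-Lipschitz. By \eqref{foc}, $\E f_1$ equals its minimum $\mu^*$-almost everywhere, which gives (b). By \eqref{curv1} and Lemma \ref{convex}(i), for $t>0$,
\[
\gamma\,t^{-2}l(tw)\le t^{-2}\,\E B_1(tw)\le t^{-1}\langle\E[f_1(tw)-f_1],w\rangle .
\]
As $t\downarrow0$, the quantity $t^{-2}l(tw)=\max_{\Lip g\le1/t}\{\langle g,w\rangle-\eps\|g\|^2\}$ increases to $\|w\|_*^2/(4\eps)$. The right side tends to $\langle Aw,w\rangle\le\varkappa(w)\|w\|_{\KR}<\infty$. This proves the first two bounds in (c). The third follows from $2\eps\|f_1(tw)-f_1\|\le|t|\,\|w\|_*$, again by Lemma \ref{convex}(i).
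\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{expansion}}]
By \eqref{foc} and \eqref{curv1}, the population excess loss of $\mu\in\PP$ is at least $\gamma l(\mu-\mu^*)$. By Lemma \ref{convex}(iii), $W_1^2(\mu,\mu^*)\le8(\rr+\eps)\,l(\mu-\mu^*)$. This proves uniqueness and, with \eqref{local}, the bound on $\E W_1^2$. Lemma \ref{hess}(b) gives $\E\xi_i=0$.

Fix a nonzero $w\in\WW$, and put
\[
R=n\langle Aw,\hhat\rangle+\sum_j\langle f_j,w\rangle,\qquad Y_j=\langle f_j(\hhat)-f_j,w\rangle .
\]
We show that $R$ and $Y$, divided by $C\omega\varkappa(w)$, satisfy Assumptions 1--3.

\emph{Assumption 1.} By \eqref{stab} and Lemma \ref{hess},
\[
|R(x)-R(x')|\le n\varkappa(w)\|\hhat-\hhat'\|_{\KR}+2\|w\|_*\le C\omega\varkappa(w)\Lambda .
\]

\emph{Assumption 2.} Lemma \ref{hess}(c) gives $\|w\|_*^2/\eps\le16\omega\varkappa(w)^2$. By Lemma \ref{convex}(i) and \eqref{local},
\[
Y_j^2\le2\|w\|_*^2\,l(\hhat)/\eps\le C\omega^2\varkappa(w)^2\Lambda/n .
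\]
This bounds $|Y|^2$, and also the squared change of $Y_i$ when observation $i$ is replaced. By \eqref{stab}, the squared changes of the other coordinates sum to at most $C\|w\|_*^2\omega\Lambda/(\eps n)\le C\omega^2\varkappa(w)^2\Lambda/n$.

\emph{Assumption 3.} We have the identity
\begin{equation}\label{ident}
R+\sum_j\partial_jY_j=n\langle\bar f(\hhat),w\rangle+\sum_j\big(\langle Aw,\hhat\rangle-\E_jY_j\big).
\end{equation}
The first term comes from the constraint $\muhat\ge0$. By \eqref{foc}, the nonnegative function $\phi=\bar f(\hhat)-\min\bar f(\hhat)$ vanishes $\muhat$-almost everywhere. Also $\langle\bar f(\hhat)-\bar f(0),\hhat\rangle\ge0$ by Lemma \ref{convex}(i). Therefore
\[
|\langle\bar f(\hhat),w\rangle|\le\varkappa(w)\int\phi\,d\mu^*=-\varkappa(w)\langle\bar f(\hhat),\hhat\rangle\le-\varkappa(w)\langle\bar f(0),\hhat\rangle ,
\]
and this is at most $C\omega\varkappa(w)\Lambda/n$ by \eqref{local}.

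For the other terms we integrate the optimal value by parts in one observation. Fix the sample and the index $j$. For a signed measure $\nu$ of mass one let
\[
V(\nu)=\min_{\mu\in\PP}\Big\{l(\mu-\nu)+\sum_{i\ne j}l(\mu-\mu_i)\Big\}.
\]
This function is convex and $1$-Lipschitz for $\|\cdot\|_{\KR}$. For $\nu\in\PP$, let $\muhat^\nu$ be the selected barycenter with $\nu$ in place of $\mu_j$. Freezing $\mu=\muhat^\nu$ gives a differentiable upper bound for the convex function $t\mapsto V(\nu-tw)$, with equality at $t=0$. So this function has the derivative $\langle f[\muhat^\nu-\nu],w\rangle$ at $0$. Differentiate $\int V(\nu-tw)\,Q(d\nu)=\int V\,dQ_{tw}$, and do the same with $l(\mu^*-\nu)$ in place of $V(\nu)$. By dominated convergence and Lemma \ref{hess}(b),
\[
\E_jY_j=\int Vs_w\,dQ,\qquad\int l(\mu^*-\nu)s_w(\nu)\,Q(d\nu)=0 .
\]
Now evaluate the objective defining $V(\nu)$ at $\muhat$. Property 3 shows that
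\[
V(\nu)=\sum_{i\ne j}l(\muhat-\mu_i)+l(\mu^*-\nu)+\langle f_\nu(0),\hhat\rangle+B_\nu(\hhat)-\Delta_\nu ,
\]
where $0\le\Delta_\nu\le2W_1(\muhat,\muhat^\nu)\le C\omega\Lambda/n$ for all $\nu\in\PP$. Moreover $0\le B_\nu(\hhat)\le2l(\hhat)\le C\omega\Lambda/n$. Integrate against $s_wQ$, which has zero mass. The linear term becomes $\langle Aw,\hhat\rangle$, and so
\[
|\E_jY_j-\langle Aw,\hhat\rangle|\le C\omega\varkappa(w)\Lambda/n .
\]
Thus \eqref{ident} is bounded in absolute value by $C\omega\varkappa(w)\Lambda$.

Let $R_k$ correspond to $w_k$, so that $n\diamondsuit^2=\sum_kR_k^2$. Theorem \ref{stable} gives $\E R_k^2\le C\omega^2\varkappa(w_k)^2$, and summation proves the second moment bound. Integrating the tail bound gives $\|R_k\|_{L^s}\le C\omega\varkappa(w_k)(s+\log n)^2$ for $s\ge2$. By Minkowski's inequality in $L^{s/2}$,
\[
\sqrt n\,\|\diamondsuit\|_{L^s}\le C\omega\varkappa\,(s+\log n)^2 .
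\]
Markov's inequality with $s=t+2$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{gauss}}]
For a nonzero $w$ in the span of the $w_k$, Lemma \ref{hess} gives $\E[s_w\langle f_1,w\rangle]=\langle Aw,w\rangle>0$. So the centered variable $\langle f_1,w\rangle$ is not almost surely zero, and $\Sigma$ is nonsingular. Apply Lemma \ref{sums} with $u=C\omega\varkappa n^{-1/2}\log^2n$, and Theorem \ref{expansion} with $t=\log n$. The additional term $1/n$ is absorbed, since $\lambda_-\le\beta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{clt}}]
By Lemma \ref{hess} and density, $\E f_1=0$ and $A$ extends to a bounded coercive map $H^*\to H$. It is an isomorphism by the Lax--Milgram theorem. By the central limit theorem in Hilbert space, $\zeta_n=-\sqrt n\,A^{-1}\bar f(0)$ converges in law to $\mathbf Z$ in $H^*$. Since $\|\cdot\|_{\KR}\le\|\cdot\|_*$, it remains to compare $\sqrt n\,\hhat$ with $\zeta_n$.

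Fix $z\in\WW$ and put $h_n=z/\sqrt n$. Then $\mu^*+h_n\in\PP$ for large $n$, and $n\,l(h_n)\le\|z\|_*^2/(4\eps)$. Take $g_n$ from Lemma \ref{smooth} with $u_i=f_i(h_n)$ and $\eta=n^{-2}$, and let $\phi_n=\E f_1(h_n)+g_n$. Lemmas \ref{smooth} and \ref{hess}(a) give
\[
\|\bar f(h_n)-\phi_n\|_\infty\le2n^{-2},\qquad\Lip\phi_n=o_\P(1).
\]
For every value of $\mu_1$ we have $S_\eta f_1(h_n)\to f_1$ in $H$. Indeed, $f_1(h_n)\to f_1$ in $H$, and the Gaussian kernels are an approximate identity in $L^2$. The part of the convolved gradient that comes from outside a convex $\XX$ is bounded and tends to zero at interior points. By dominated convergence,
\[
n\,\E\|g_n-\bar f(0)\|^2\le\E\|S_\eta f_1(h_n)-f_1\|^2\to0 .
\]
Hence $\sqrt n\,\phi_n=A(z-\zeta_n)+o_\P(1)$ in $H$. By convexity, Lemma \ref{convex}(iii) and \eqref{local},
\begin{align*}
F(h_n)-F(\hhat)&\le n\langle\phi_n,h_n-\hhat\rangle+4/n\\
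&\le c\,(\|z\|_*+\sqrt\Lambda)\,\|z-\zeta_n\|_*+o_\P(1),
\end{align*}
where $c$ does not depend on $z$ or $n$. Since $\P(N\le\gamma n/8)\to1$, we may combine \eqref{gap} with \eqref{curv2}. For another such constant $c'$,
\begin{equation}\label{net}
\|\sqrt n\,\hhat-z\|_{\KR}^2\le c'(\|z\|_*+\sqrt\Lambda)\,\|z-\zeta_n\|_*+o_\P(1).
\end{equation}

Given $\tau>0$, choose $M$ and a compact subset of the ball of radius $M$ in $H^*$ so that, for all large $n$, with probability at least $1-\tau$, the subset contains $\zeta_n$ and $\Lambda\le M^2$. For $s\in(0,1)$, cover the subset by finitely many balls of radius $s$ with centers in $\WW$, and apply \eqref{net} to each center. On the above event,
\[
\|\sqrt n\,\hhat-\zeta_n\|_{\KR}\le s+\sqrt{c'(2M+1)s}+o_\P(1).
\]
Let $n\to\infty$, then $s\to0$, then $\tau\to0$.
\end{proof}

\section{Support functions}\label{supf}

Assumption S is not used in this section. The loss $l$ is a penalized support function of $\EE$. It is convex and $1$-Lipschitz for $\|\cdot\|_{\KR}$, and $0\le l\le\|\cdot\|_{\KR}$. The maximizer exists because $\EE$ is compact in the uniform norm and the energy is lower semicontinuous. It is unique by strict concavity.

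\begin{lemma}\label{convex}
Let $\sigma,h\in\MM$, $f=f[\sigma]$, $f'=f[\sigma+h]$ and $B=l(\sigma+h)-l(\sigma)-\langle f,h\rangle$.
\begin{enumerate}
\item[(i)] $\eps\|f'-f\|^2\le B\le2l(h)$, and $B+\eps\|f'-f\|^2\le\langle f'-f,h\rangle$.
\item[(ii)] If $f\pm g\in\EE$, then $|\langle g,h\rangle-2\eps(g,f'-f)|\le B$.
\item[(iii)] $|\langle g,h\rangle|\le2\sqrt{\eps l(h)}\,\|g\|+l(h)\Lip g$ for every Lipschitz $g$.
\item[(iv)] The map $\sigma\mapsto f[\sigma]$ is continuous from $\|\cdot\|_{\KR}$ to $H$ and to the uniform norm, and $\frac d{dt}l(\sigma+th)|_{t=0}=\langle f,h\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the linear functionals
\[
\Gamma(g)=\langle g,\sigma\rangle-2\eps(f,g),\qquad\Gamma'(g)=\langle g,\sigma+h\rangle-2\eps(f',g).
\]
Optimality means that $\Gamma(u-f)\le0$ and $\Gamma'(u-f')\le0$ for all $u\in\EE$. Expanding the squares gives
\[
B=\Gamma'(f'-f)+\eps\|f'-f\|^2=\Gamma(f'-f)+\langle f'-f,h\rangle-\eps\|f'-f\|^2 .
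\]
Part (i) follows, because $\Gamma'(f'-f)\ge0\ge\Gamma(f'-f)$ and $(f'-f)/2\in\EE$.

For (ii) take $u=f\pm g$. Then $\Gamma(g)=0$ and $|\Gamma'(g)|\le\Gamma'(f'-f)\le B$. The quantity to be bounded is $\Gamma'(g)-\Gamma(g)$.

For (iii), minimize $|\langle g,h\rangle|\le l(h)/t+\eps t\|g\|^2$ over $0<t\le1/\Lip g$.

By (i), $\eps\|f'-f\|^2\le2\|h\|_{\KR}$. On the compact set $\EE$, convergence in $H$ implies uniform convergence. Finally, (i) bounds the remainder at $th$ by $t\langle f[\sigma+th]-f,h\rangle=o(t)$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Proposition \ref{compare}]
(a) We use Fourier coordinates. The gradient $\nabla l$ is the coefficient vector of a function in $\EE$, so $|(K{\circ}G)^{1/2}\nabla l|\le1$ and $|D^{-1}\nabla l|\le(C_Dn)^{-1/2}$. Integration by parts gives $D^2=n\int\nabla l(\theta^*-\theta)\nabla q(\theta)^Td\theta$, that is,
\[
I=n\int(D^{-1}\nabla l)(D^{-1}\nabla q)^Td\theta .
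\]
Take the trace over any $k$ orthonormal vectors. By Cauchy--Schwarz and \eqref{old}, $k\le n(C_Dn)^{-1/2}C_qn^{-1/2}=C_q/\sqrt{C_D}$.

(b) Let $w=(b,\cdot)\in\WW\cap H^*$, with $b\in H$. By Lemma \ref{convex}(i), the curve $t\mapsto f[\mu^*-\nu+tw]$ is Lipschitz in $H$, hence differentiable almost everywhere. By Fubini's theorem, the set of $\nu$ for which it is not differentiable at $0$ is $Q_{tw}$-null for almost all $t$. This set is then $Q$-null, by continuity in total variation. So $\dot f=\frac d{dt}f_1(tw)|_{t=0}$ exists almost surely, $Aw=\E\dot f$, and $2\eps\|\dot f\|^2\le(\dot f,b)$.

Let $\mathbf e=\nabla f_1\mathbf 1_{\{|\nabla f_1|=1\}}$, and let $\Pi$ be the orthogonal projection in $H$ onto $\{g:\mathbf e\cdot\nabla g=0\text{ a.e.}\}$. For both signs of $t$ we have $\mathbf e\cdot\nabla(f_1(tw)-f_1)\le0$. Hence $\Pi\dot f=\dot f$, and therefore $(\dot f,b)\le\|\Pi b\|^2/(2\eps)$. By density,
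\begin{equation}\label{proj}
2\eps C_D\|b\|^2\le\E\|\Pi b\|^2\qquad(b\in H).
\end{equation}

Almost every interior point $y$ is a Lebesgue point of $G$, and almost surely a Lebesgue point of $\mathbf e$. Fix such a point and a nonzero $b\in C_c^\infty(\R^d)$. Put $b_r=r^{1-d/2}b((\cdot-y)/r)$, so that $\|b_r\|\asymp1$ as $r\to0$. For a small fixed $r_0$, the fields
\[
v_r(z)=r^{d/2}\,\nabla(\Pi b_r)(y+rz)\,\mathbf 1_{\{r|z|<r_0\}}
\]
are bounded in $L^2(\R^d)$. Every weak limit $v$ is curl free and satisfies $\mathbf e(y)\cdot v=0$. On the event $|\nabla f_1(y)|=1$, the field $v$ is thus constant along the direction $\mathbf e(y)$. Being square integrable, it vanishes. So on this event $\|\Pi b_r\|^2=(\Pi b_r,b_r)\to0$. Apply \eqref{proj} to $b_r$, divide by $\|b_r\|^2$, and use bounded convergence.
\end{proof}

\section{Gaussian approximation}\label{gar}

Let $\xi_i$ be i.i.d.\ centered vectors in $\R^p$ with $|\xi_i|\le\beta$ and covariance $\Sigma$. Put $X=n^{-1/2}\sum_i\xi_i$ and $Z\sim\mathcal N(0,\Sigma)$. We use four known results. By \citet[Theorem 1]{EMZ},
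\begin{equation}\label{emz}
W_2(X,Z)\le\beta\sqrt{p\,(32+2\log_2n)/n}.
\end{equation}
If $\Sigma=I$, then by \citet[Theorem 1]{Bonis} and \citet{Bentkus}, respectively,
\begin{gather}
W_2(X,Z)\le14\,p^{1/4}\,\big\|\E[\xi_1\xi_1^T|\xi_1|^2]\big\|_{HS}^{1/2}\,n^{-1/2},\label{bonis}\\
\sup_{\mathcal C\text{ convex}}|\P(X\in\mathcal C)-\P(Z\in\mathcal C)|\le400\,p^{1/4}\,\E|\xi_1|^3\,n^{-1/2}.\label{bentkus}
\end{gather}
Finally, the standard Gaussian perimeter of a convex set is at most $4p^{1/4}$ \citep{Ball}. Hence the points within distance $u$ of its boundary have standard Gaussian measure at most $8p^{1/4}u$.

\begin{lemma}\label{sums}
Let $n\ge3$, and let $\Sigma$ have extreme eigenvalues $0<\lambda_-\le\lambda_+$. For any random vector $T$, with $\diamondsuit=|T-X|$, and any $u>0$,
\[
W_2(T,Z)\le(\E\diamondsuit^2)^{1/2}+C\beta\sqrt{p\,\min\{\log n,\lambda_+/\lambda_-\}/n},
\]
\[
\sup_{\mathcal C\text{ convex}}|\P(T\in\mathcal C)-\P(Z\in\mathcal C)|\le\frac{Cp^{1/4}}{\sqrt{\lambda_-}}\Big(u+\frac{p\beta}{\sqrt n}\Big)+\P(\diamondsuit>u).
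\]
\end{lemma}

\begin{proof}
The vector $\Sigma^{-1/2}\xi_1$ has identity covariance and norm at most $\beta/\sqrt{\lambda_-}$. For this vector, the Hilbert--Schmidt norm in \eqref{bonis} is at most $\sqrt p\,\beta^2/\lambda_-$, and the third moment in \eqref{bentkus} is at most $p\beta/\sqrt{\lambda_-}$. The first bound follows from the triangle inequality, \eqref{emz}, and \eqref{bonis} multiplied by $\sqrt{\lambda_+}$.

For the second, let $\mathcal C^{-u}$ and $\mathcal C^{u}$ be the inner and outer parallel sets of $\mathcal C$, which are convex. Then
\[
\P(X\in\mathcal C^{-u})-\P(\diamondsuit>u)\le\P(T\in\mathcal C)\le\P(X\in\mathcal C^{u})+\P(\diamondsuit>u).
\]
Multiply all vectors by $\Sigma^{-1/2}$, and apply \eqref{bentkus} and the perimeter bound at distance $u/\sqrt{\lambda_-}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agueh and Carlier(2017)]{AC}
M. Agueh and G. Carlier. Vers un th\'eor\`eme de la limite centrale dans l'espace de Wasserstein? \emph{C. R. Math.} \textbf{355} (2017).

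\bibitem[Ball(1993)]{Ball}
K. Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} \textbf{10} (1993).

\bibitem[Bentkus(2003)]{Bentkus}
V. Bentkus. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} \textbf{113} (2003).

\bibitem[Bogachev(2010)]{Bog}
V. I. Bogachev. \emph{Differentiable Measures and the Malliavin Calculus}. American Mathematical Society (2010).

\bibitem[Bonis(2020)]{Bonis}
T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} \textbf{178} (2020).

\bibitem[Bonnet-Weill et~al.(2026)]{BTZ}
B. Bonnet-Weill, M. Tacchi-B\'enard and N. Zaupa. Quadratically regularized medians in metric and Wasserstein spaces. arXiv:2611.23545 (2026).

\bibitem[Boucheron et~al.(2013)]{BLM}
S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press (2013).

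\bibitem[Bousquet and Elisseeff(2002)]{BE}
O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} \textbf{2} (2002).

\bibitem[Buzun(2019)]{Buzun}
N. Buzun. Gaussian approximation for penalized Wasserstein barycenters. arXiv:1904.00891 (2019).

\bibitem[Cardoso-Perell\'o and Gonz\'alez-Sanz(2026)]{CG}
C. Cardoso-Perell\'o and A. Gonz\'alez-Sanz. Huber-Wasserstein barycenters for robust distribution-valued data. arXiv:2608.13131 (2026).

\bibitem[Carlier et~al.(2024)]{CCE}
G. Carlier, E. Chenchene and K. Eichinger. Wasserstein medians: robustness, PDE characterization, and numerics. \emph{SIAM J. Math. Anal.} \textbf{56} (2024).

\bibitem[Carlier et~al.(2021)]{CEK}
G. Carlier, K. Eichinger and A. Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT. \emph{SIAM J. Math. Anal.} \textbf{53} (2021).

\bibitem[Chen et~al.(2022)]{CSA}
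Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825 (2022).

\bibitem[Eldan et~al.(2020)]{EMZ}
R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} \textbf{48} (2020).

\bibitem[Ivanisvili et~al.(2020)]{IHV}
P. Ivanisvili, R. van Handel and A. Volberg. Rademacher type and Enflo type coincide. \emph{Ann. of Math.} \textbf{192} (2020).

\bibitem[Keller et~al.(2023)]{KLM}
N. Keller, N. Lifshitz and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356 (2023).

\bibitem[Kroshnin et~al.(2021)]{KSS}
A. Kroshnin, V. Spokoiny and A. Suvorikova. Statistical inference for Bures--Wasserstein barycenters. \emph{Ann. Appl. Probab.} \textbf{31} (2021).

\bibitem[Le~Gouic et~al.(2023)]{LPRS}
T. Le Gouic, Q. Paris, P. Rigollet and A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} \textbf{25} (2023).

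\bibitem[Shao and Zhang(2022)]{SZ}
Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} \textbf{28} (2022).

\bibitem[Talagrand(1996)]{Tal}
M. Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} \textbf{16} (1996).

\bibitem[Temam(1985)]{Temam}
R. Temam. \emph{Mathematical Problems in Plasticity}. Gauthier-Villars (1985).

\end{thebibliography}

\end{document}
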